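\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\title{A Short Proof of the Phase Boundaries\\ in Dense Winfree Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the ferromagnetic--mixed and mixed--spin-glass boundaries found by Liu and Li for dense Winfree associative memories, with all their constants. For the polynomial models, one Taylor expansion yields the mean, variance and limit law of the largest Jacobian eigenvalue, for even and odd orders together. For the exponential model, both boundaries follow from the law of a single diagonal entry, without correlations or extreme-value theory. We also prove that the auxiliary field needed for perfect memory can be taken infinitesimal in the first phase, must diverge in the second, and does not exist in the third.
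\end{abstract}

\section{Introduction}

An associative memory stores binary patterns as stable states of a network. The basic question is how fast the number $M$ of patterns may grow with the number $N$ of units. The pairwise couplings of Hopfield~\cite{hopfield} allow at most linear growth. Krotov and Hopfield~\cite{krotov} reached the order $N^{m-1}/\ln N$ with interactions of degree $m$, and Demircigil \textit{et al.}~\cite{demircigil} proved that exponential interactions store exponentially many patterns.

The same question arises when the units are phase oscillators. Nishikawa \textit{et al.}~\cite{nishikawa} studied it for Kuramoto networks with a second harmonic, and Li and Zhao~\cite{lizhao} built a memory from Winfree oscillators coupled in pairs. Liu and Li~\cite{liuli} recently introduced the dense Winfree networks
\begin{equation}
\dot\theta_j=-\sin\theta_j\sum_{\mu=1}^M\xi_j^\mu\,
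f\Bigl(\sum_{k=1}^N\xi_k^\mu\cos\theta_k\Bigr)-\epsilon\sin\theta_j\cos\theta_j .
\label{eq:flow}
\end{equation}
The $\xi_k^\mu$ are independent uniform signs, and the deterministic parameter $\epsilon=\epsilon(N)$ sets an auxiliary field. The \textit{polynomial model} has $f(x)=(x/N)^{m-1}$ for a fixed integer $m\ge3$, and the \textit{exponential model} has $f(x)=e^{x-N}$. Their main result is Table~\ref{tab}. It separates a ferromagnetic phase (FM), a mixed phase (MP) and a spin-glass phase (SG) by the loads at which the absolute mean, and then the variance, of the largest Jacobian eigenvalue equal one.

\begin{table}[htbp]\centering
\caption{The boundaries of Ref.~\cite{liuli}. Here $c_1=e/\cosh1\approx1.762$ and $c_2=e^2/\cosh2\approx1.964$. In the last row, Ref.~\cite{liuli} specifies the bases, that is, the loads up to a factor $e^{o(N)}$.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
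\begin{tabular}{lcc}\toprule
Model & $M_1$ (FM$\to$MP) & $M_2$ (MP$\to$SG)\\\midrule
Polynomial, $m$ even & $\frac{N^{m/2}}{(m-1)!!}$ & $\frac{12N^{m-1}\ln N}{(2m-3)!!\,\pi^2}$\\
Polynomial, $m$ odd & $\frac{N^{m-1}}{2(2m-3)!!\ln N}$ & $\frac{12N^{m-1}\ln N}{(2m-3)!!\,\pi^2}$\\
Exponential & $c_1^N\coth 1$ & $c_2^N$\\\bottomrule
\end{tabular}
\end{table}

For each parity of $m$, Liu and Li compute the moments and correlations of the Jacobian entries, apply the central limit theorem to each entry, and then substitute independent Gaussians. For the exponential variance, they compute a nonvanishing correlation, find a third base above which each entry is nearly Gaussian, substitute an equicorrelated Gaussian vector, and compare its common and extreme fluctuations. Neither substitution comes with an error estimate, and marginal limits and correlations do not by themselves determine the variance of a maximum.

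In this work, we prove the whole table with fewer steps. In the exponential model, a maximum can lie in an interval only if one of the $N$ entries does, and a factor $N$ does not affect the base. This removes the correlation, the third base, the Gaussian vector and the extreme-value analysis. In the polynomial models, symmetry gives the moments without binomial expansions. A single Taylor estimate then takes the place of the central limit theorem and the independence assumption, and it also gives convergence of moments. We quote two classical results, both also used in Ref.~\cite{liuli}: the Berry--Esseen inequality and the limit theorem for the maximum of independent standard normal variables.

The reduction to a diagonal reference Jacobian is due to Liu and Li, as is the use of a bound like \eqref{eq:crude} for the exponential mean. The Taylor estimate is Lindeberg's replacement applied to a smoothed maximum, an idea of Chatterjee~\cite{chatterjee} developed for random vectors by Chernozhukov \textit{et al.}~\cite{cck}. We prove the version needed here, which admits the test function $x^2$. Its preliminary bound \eqref{eq:apriori} follows the smoothing proof of Nemirovski's inequality~\cite{nemirovski}. The base $c_2$ appeared earlier in the work of Chaudhry \textit{et al.}~\cite{chaudhry}, who combined a Gaussian approximation with a union bound over neurons to estimate the capacity of a sequence memory. We do not treat the tailored fields or the circuits of Ref.~\cite{liuli}.

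\section{Phase boundaries}

We begin with the precise statement. Each $\eta\in\{\pm1\}^N$ gives an equilibrium of \eqref{eq:flow} with $\cos\theta_j=\eta_j$. All the sines vanish there, so the Jacobian is diagonal, with entries
\begin{equation}
-\sum_{\mu=1}^M\eta_j\xi_j^\mu f(\langle\xi^\mu,\eta\rangle)-\epsilon .
\label{eq:jac}
\end{equation}
For fixed $\eta$, the products $\eta_j\xi_j^\mu$ are again independent uniform signs. The largest eigenvalue is thus distributed as $\lambda-\epsilon$, where
\[
\lambda=\max_{j\le N}\Gamma_j,\qquad
\Gamma_j=\sum_{\mu=1}^MG_{\mu j},\qquad
G_{\mu j}=-f(S_\mu)\xi_j^\mu,\qquad
S_\mu=\sum_{k=1}^N\xi_k^\mu .
\]
Let $\mu_\lambda$ and $\sigma_\lambda^2$ be the mean and variance of $\lambda$. Limits are taken as $N\to\infty$ along an arbitrary load $M=M(N)\ge1$, and $A\ll B$ means $A/B\to0$. We shall prove that
\begin{equation}
\mu_\lambda=
\begin{cases}
-(1+o(1))\,M/M_1+o(1)&\text{(even and exponential models)},\\[2pt]
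\phantom{-}(1+o(1))\sqrt{M/M_1}+o(1)&\text{(odd models)},
\end{cases}
\label{eq:mean}
\end{equation}
that the polynomial models satisfy
\begin{equation}
\sigma_\lambda^2=(1+o(1))\,M/M_2+o(1),
\label{eq:varpoly}
\end{equation}
and that the exponential model satisfies
\begin{equation}
\sigma_\lambda\to0\quad\text{if }M\ll M_2/N,\qquad
\sigma_\lambda\to\infty\quad\text{if }M\gg N^2M_2 .
\label{eq:varexp}
\end{equation}
These statements contain Table~\ref{tab}. In every model, $|\mu_\lambda|\to1$ exactly when $M\sim M_1$. In the polynomial models, $\sigma_\lambda^2\to1$ exactly when $M\sim M_2$. In the exponential model with $M=c^{N+o(N)}$, the variance vanishes for $c<c_2$ and diverges for $c>c_2$.

Two observations apply to all the models. Omit the index $\mu$ when only one pattern is involved, and put
\[
\mu_G=\E G_j,\qquad \tau^2=\E G_j^2=\E f(S)^2,\qquad v^2=M\tau^2 .
\]
First, the $G_j$ are exchangeable and their sum is $-Sf(S)$. Taking the expectation of this sum and of its square gives
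\begin{equation}
\mu_G=-\frac{\E[Sf(S)]}{N},\qquad
\E[G_jG_l]=\frac{\E[(S^2-N)f(S)^2]}{N(N-1)}\quad(j\ne l).
\label{eq:sym}
\end{equation}
In particular, $\mu_G^2\le\tau^2/N$ by the Cauchy--Schwarz inequality. Second, $\lambda$ equals one of the $\Gamma_j$, so
\begin{equation}
(\mu_\lambda-M\mu_G)^2+\sigma_\lambda^2=\E(\lambda-M\mu_G)^2
\le\sum_{j=1}^N\Var\Gamma_j\le Nv^2 .
\label{eq:crude}
\end{equation}

\paragraph{Polynomial models.}
The odd moments of $S$ vanish, and counting pairings gives $\E S^{2k}\sim(2k-1)!!\,N^k$. With \eqref{eq:sym}, this yields
\begin{equation}
\tau^2\sim\frac{(2m-3)!!}{N^{m-1}},\qquad
\E f(S)^4=O(\tau^4),\qquad
\E[G_jG_l]=O(\tau^2/N)\quad(j\ne l).
\label{eq:moments}
\end{equation}
Also, $\mu_G=-\E S^m/N^m$ is asymptotic to $-1/M_1$ for even $m$ and is zero for odd $m$. If $M<\sqrt N$, then $Nv^2$, $M\mu_G$, $M/M_1$ and $M/M_2$ all tend to zero, so \eqref{eq:mean} and \eqref{eq:varpoly} follow from \eqref{eq:crude}. We may therefore assume $M\ge\sqrt N$.

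Write $\|x\|=\max_j|x_j|$, and let $A\lesssim B$ mean $A\le C(\ln N)^CB$ with $C$ independent of $N$ and $M$. Define centered vectors $X_\mu\in\mathbb R^N$ by $X_{\mu j}=(G_{\mu j}-\mu_G)/v$. Independently of them, take independent centered Gaussian vectors $Y_1,\dots,Y_M$ with covariance $M^{-1}\mathrm{Id}$. For $U=X_\mu$ or $Y_\mu$, we have
\begin{equation}
M\max_{j,l}\bigl|\E[X_{\mu j}X_{\mu l}]-\E[Y_{\mu j}Y_{\mu l}]\bigr|\lesssim\frac1N,
\qquad
M\,\E\|U\|^r\lesssim N^{-(r-2)/4}\quad(r=2,3,4).
\label{eq:input}
\end{equation}
The first bound follows from \eqref{eq:moments} and $\mu_G^2\le\tau^2/N$. For the second, use $\|X_\mu\|\le(|f(S_\mu)|+\tau)/v$ and $\Prob(\sqrt M\|Y_\mu\|>t)\le2Ne^{-t^2/2}$. These give $\E\|U\|^r\lesssim M^{-r/2}$, which suffices because $M\ge\sqrt N$.

Set $T=\max_j\sum_\mu X_{\mu j}$ and $T'=\max_j\sum_\mu Y_{\mu j}$, so that $\lambda=M\mu_G+vT$. We claim that \eqref{eq:input} implies
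\begin{equation}
|\E\phi(T)-\E\phi(T')|\lesssim N^{-1/12}
\label{eq:compare}
\end{equation}
for every smooth $\phi=\phi_N$ whose first three derivatives are $\lesssim1+|x|$, uniformly in $x$.

To prove the claim, let $s(x)=\beta^{-1}\ln\sum_je^{\beta x_j}$ with $\beta\ge1$. Then $0\le s(x)-\max_jx_j\le\beta^{-1}\ln N$. The derivatives $p_j=\partial_js$ form a probability vector, and $\partial_lp_j=\beta p_j(\delta_{jl}-p_l)$. Hence, in any dimension, the absolute values of the partial derivatives of $s$ of orders one, two and three sum to at most $1$, $2\beta$ and $6\beta^2$, respectively.

For $\beta=1$, Taylor's formula gives $s(w+u)\le s(w)+\nabla s(w)\cdot u+\|u\|^2$. Let $W$ be the sum of any subfamily of the vectors $X_\mu,Y_\mu$. Build $(W,-W)\in\mathbb R^{2N}$ one summand at a time. Each linear term has mean zero by independence, so
\begin{equation}
\E\|W\|\le\E\,s(W,-W)\le\ln(2N)+M\,\E\|X_1\|^2+M\,\E\|Y_1\|^2\lesssim1 .
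\label{eq:apriori}
\end{equation}

Now take $\beta=N^{1/12}$ and $H=\phi\circ s$. By the chain rule, the partial derivatives of $H$ of order $r=1,2,3$ at $x$ have absolute sum $\lesssim\beta^{r-1}(1+\|x\|)$. Let $W=\sum_{\nu<\mu}X_\nu+\sum_{\nu>\mu}Y_\nu$, and let $U=X_\mu$ or $Y_\mu$. Since $U$ is centered and independent of $W$,
\[
\E H(W+U)=\E H(W)+\frac12\sum_{j,l}\E[\partial_j\partial_lH(W)]\,\E[U_jU_l]+R,
\]
where, by \eqref{eq:input} and \eqref{eq:apriori},
\[
|R|\lesssim\beta^2\,\E\bigl[(1+\|W\|+\|U\|)\|U\|^3\bigr]\lesssim\beta^2N^{-1/4}/M .
\]
By the same two bounds, the quadratic terms for the two choices of $U$ differ by $\lesssim\beta/(MN)$. The differences $\E H(W+X_\mu)-\E H(W+Y_\mu)$ telescope over $\mu$ to $\E H(\sum X_\mu)-\E H(\sum Y_\mu)$. At either end, replacing $s$ by the maximum costs $\lesssim1/\beta$, by the mean value theorem and \eqref{eq:apriori}. The total error is $\lesssim\beta/N+\beta^2N^{-1/4}+1/\beta\le3N^{-1/12}$, which proves \eqref{eq:compare}.

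The variable $T'$ is the maximum of $N$ independent standard normal variables. Put $a_N=\sqrt{2\ln N}$ and $b_N=a_N-(\ln\ln N+\ln4\pi)/(2a_N)$. It is classical that $a_N(T'-b_N)$ converges in distribution, and with its first two moments, to the Gumbel law $\exp(-e^{-x})$, whose variance is $\pi^2/6$~\cite{pickands,resnick}. Apply \eqref{eq:compare} to $\phi(x)=g(a_N(x-b_N))$ with $g(y)=y$, $y^2$ and $e^{ity}$ for fixed $t$. It follows that $V_N=a_N(T-b_N)$ has the same limit law and the same two limiting moments. Since
\begin{equation}
\lambda=M\mu_G+vb_N+\frac{v}{a_N}V_N,
\label{eq:gumbel}
\end{equation}
we obtain
\[
\mu_\lambda=M\mu_G+(1+o(1))\,va_N,\qquad
\sigma_\lambda^2\sim\frac{\pi^2v^2}{12\ln N}\sim\frac{M}{M_2}.
\]
This proves \eqref{eq:varpoly}. For even $m$, we have $M\mu_G\sim-M/M_1$. Moreover $v^2a_N^2\ll M/M_1$ because $m/2<m-1$, so $va_N=o(1+M/M_1)$. For odd $m$, we have $\mu_G=0$ and $v^2a_N^2\sim M/M_1$. This proves \eqref{eq:mean} for both parities.

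\paragraph{Exponential model.}
Here the expectations factor over the coordinates:
\[
\mu_G=-e^{-N}(\cosh1)^{N-1}\sinh1=-1/M_1,\qquad
\tau^2=e^{-2N}(\cosh2)^N=1/M_2 .
\]
By \eqref{eq:crude}, both $\sigma_\lambda$ and $|\mu_\lambda+M/M_1|$ are at most $\sqrt{NM/M_2}$. This gives the first half of \eqref{eq:varexp}. It also gives \eqref{eq:mean}, because $c_1<c_2$ implies $NM_1\ll M_2$ and hence $\sqrt{NM/M_2}=o(1+M/M_1)$.

It remains to bound the variance from below. Let $\zeta_1,\dots,\zeta_M$ be i.i.d.\ centered variables whose sum has variance $\sigma^2>0$. The Berry--Esseen inequality~\cite[Sec.~XVI.5]{feller} says that the distribution function of the sum is uniformly within $3M\E|\zeta_1|^3/\sigma^3$ of that of $\mathcal N(0,\sigma^2)$. Take $\zeta_\mu=G_{\mu j}-\mu_G$, for which $\sigma^2=M(\tau^2-\mu_G^2)\sim M/M_2$. Since $|\zeta_\mu|\le2$, the error is at most $6/\sigma$. Thus every interval $I$ satisfies
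\begin{equation}
\Prob(\lambda\in I)\le\sum_{j=1}^N\Prob(\Gamma_j\in I)\le\frac{N(|I|+12)}{\sigma}.
\label{eq:spread}
\end{equation}
For $I=[\mu_\lambda-2\sigma_\lambda,\mu_\lambda+2\sigma_\lambda]$, the left side is at least $3/4$ by Chebyshev's inequality. If $M\gg N^2M_2$, then $N/\sigma\to0$, which forces $\sigma_\lambda\to\infty$. This completes the proof of \eqref{eq:mean}--\eqref{eq:varexp}, and so of Table~\ref{tab}.

\paragraph{Remark.}
Although the table does not require it, \eqref{eq:compare} also gives the prefactor of the exponential variance. With $\rho=\tanh^22<0.93$, we have $\E[G_jG_l]=\rho\tau^2$ for $j\ne l$ and $\E f(S)^4=(1+\rho)^N\tau^4$. Give the coordinates of $Y_\mu$ variance $1/M$ and mutual correlation $\rho$. For $M\ge1.95^N$, the quantity $M\E\|X_\mu\|^4=O((1+\rho)^N/M)$ is exponentially small, and \eqref{eq:input} holds, the case $r=3$ by Cauchy--Schwarz. Now $T'$ has the law of $\sqrt\rho\,Z_0+\sqrt{1-\rho}\max_{1\le j\le N}Z_j$ with independent standard normal $Z_j$, so $\Var T=\Var T'+o(1)\to\rho$. Smaller loads are covered by \eqref{eq:varexp}. Hence $\sigma_\lambda^2=(\rho+o(1))M/M_2+o(1)$ for every load.

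\section{Baseline modulation}

We finally show that the three phases have the meaning assigned to them in Ref.~\cite{liuli}. As there, assume $M\ll2^N$, and call a binary pattern stable or unstable according as its largest Jacobian eigenvalue is negative or positive. The network has \textit{perfect memory} if the stable fraction of the stored patterns and the unstable fraction of the unstored patterns both tend to one in probability.

A random fraction tends to one in probability exactly when its mean tends to one. The unstable fraction of the unstored patterns is within $M/2^N$ of the unstable fraction of the whole cube, whose mean is $\Prob(\lambda>\epsilon)$. At the stored pattern $\eta=\xi^M$, the term $\mu=M$ contributes $-f(N)=-1$ to each entry of \eqref{eq:jac}. Conditioning on $\xi^M$ shows that the largest eigenvalue there is distributed as $\lambda'-1-\epsilon$, where $\lambda'=\max_j\sum_{\mu<M}G_{\mu j}$. Perfect memory is therefore equivalent to
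\begin{equation}
\Prob(\lambda>\epsilon)\to1\quad\text{and}\quad\Prob(\lambda'<\epsilon+1)\to1 .
\label{eq:perfect}
\end{equation}

The difference $|\lambda-\lambda'|$ is at most $|f(S_M)|$, whose second moment $\tau^2$ tends to zero. So if $\sigma_\lambda\to0$, Chebyshev's inequality gives \eqref{eq:perfect} for $\epsilon=\mu_\lambda-\delta$ whenever $0<\delta\le\frac12$ and $\sigma_\lambda\ll\delta$. In the other direction, $|f(S_M)|\le1$, so \eqref{eq:perfect} always implies
\begin{equation}
\Prob(\epsilon<\lambda<\epsilon+2)\to1 .
\label{eq:necessary}
\end{equation}

In the FM, where $M\ll M_1$, both $\mu_\lambda$ and $\sigma_\lambda$ tend to zero. The choice $\delta=\sqrt{\sigma_\lambda}+1/N$ gives perfect memory with $\epsilon\to0$.

In the MP, take $M_1\ll M\ll M_2$ for the polynomial models and $M_1\ll M\ll M_2/N$ for the exponential model. Then $\sigma_\lambda\to0$, so $\epsilon=\mu_\lambda-\frac12$ gives perfect memory. By \eqref{eq:necessary}, every successful choice satisfies $\epsilon=\mu_\lambda+O(1)$, and so $|\epsilon|\to\infty$ by \eqref{eq:mean}.

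In the SG phase, take $M\gg M_2$ for the polynomial models and $M\gg N^2M_2$ for the exponential model. In the latter case, \eqref{eq:spread} contradicts \eqref{eq:necessary}. In the former, \eqref{eq:gumbel} and \eqref{eq:necessary} would confine $V_N$, with probability tending to one, to an interval of length $2a_N/v\to0$. This is impossible, because the distribution function of $V_N$ converges to a continuous limit, and hence converges uniformly. Thus no choice of $\epsilon(N)$ gives perfect memory.

\end{document}
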